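\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,array,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{One Row at a Time: Elementary Proofs of the Recovery Guarantees for Hadamard-Haar Compressive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moshtaghpour, Bioucas-Dias and Jacques showed how to subsample the Hadamard transform so that 1-D and 2-D signals with few significant Haar coefficients are recovered by $\ell_1$ minimization. Their uniform and non-uniform guarantees combine a coherence computation with two substantial imported results: the restricted isometry property of bounded orthonormal systems and a multilevel golfing theorem. We prove both guarantees from scratch, deriving every tail bound from Markov's inequality. Golfing and matrix concentration are replaced by a damped Kaczmarz iteration whose estimates telescope. Chaining is replaced by one union bound and one integral. The error constants improve, and each imported sample-complexity bound loses a logarithmic factor. We also show that the uniform guarantee needs a restriction on the failure probability, which the original paper omits when quoting Krahmer and Ward.
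\end{abstract}

\noindent{\em Keywords: Hadamard transform, Haar wavelet, Kaczmarz iteration, dual certificate, compressive sensing.}

\section{Introduction}

Compressed Sensing (CS) with an orthonormal sensing basis $\bs\Phi$ seeks to estimate a signal $\bs x\in\bb C^n$ from
\begin{equation}\label{eq:model}
\bs y=\bs P_\Omega\bs\Phi^\top\bs x+\bs\xi\in\bb C^M .
\end{equation}
Here $\Omega$ lists the observed coefficients, $\bs\xi$ is noise, and $\bs x$ is nearly sparse in a second orthonormal basis $\bs\Psi$. In single pixel imaging it is natural to take the Hadamard basis for $\bs\Phi$ and a Haar basis for $\bs\Psi$. These two bases share a vector, so $\Omega$ should not be drawn uniformly.

Moshtaghpour, Bioucas-Dias and Jacques \cite{MBJ} found suitable sampling rules for the 1-D Haar basis and its two usual 2-D extensions. Their main result has two halves. Variable Density Sampling (VDS) recovers all sparse signals at once \cite[Thm.~3]{MBJ}. Multilevel Density Sampling (MDS) recovers a fixed signal from a number of samples per level that is proportional to its sparsity in that level \cite[Thm.~4]{MBJ}. Each half is proved by checking the hypotheses of a general recovery theorem \cite[Thms.~1 and~2]{MBJ}, and most of the difficulty lies inside those general theorems.

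In this paper we check the same hypotheses in a few lines, and then prove the recovery conclusions without the general theorems. The whole argument is in Sec.~\ref{sec:proofs}, and it invokes no result from the CS literature.

\subsection{Related Works}

\paragraph{Hadamard-Haar structure:}
The change of basis between the two systems has long been known to be block diagonal. In 1-D this goes back at least to Fino \cite{Fino}, and Thompson and Calderbank \cite{TC} give a short induction. The 2-D case is treated in \cite{MBJ} and by Thesing and Hansen \cite{TH}; see \cite{AAH} for infinite-dimensional recovery. We claim no novelty for this structure. We only arrange its proof so that no off-diagonal block needs to be computed.

\paragraph{Non-uniform recovery:}
The MDS theorem used in \cite{MBJ} is due to Adcock, Hansen, Poon and Roman \cite{AHPR}. It builds an inexact dual certificate with the golfing scheme of Gross \cite{Gross}. The simplest earlier route we know is to run the golfing argument of Cand\`es and Plan \cite{CP} in each diagonal block. That argument splits the rows into batches of different sizes, tests each batch with vector and scalar concentration bounds, and keeps spare batches to replace those that fail. A matrix concentration bound then gives injectivity on the support.

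We keep Gross's idea of correcting a residual with fresh samples, but use one row per correction, as in the randomized Kaczmarz method \cite{SV}. With a suitable step length, the energy of the corrections is bounded deterministically, and no individual step has to succeed. We are not aware of an earlier certificate built in this way.

\paragraph{Uniform recovery:}
The VDS theorem used in \cite{MBJ} combines the Restricted Isometry Property (RIP) from Krahmer and Ward \cite{KW} with the recovery theorem of Cai and Zhang \cite{CZ}. The RIP in turn rests on symmetrization, Dudley's entropy bound and a deviation inequality for empirical processes \cite{RV,Rauhut}. Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR} gave elementary chaining proofs, which assemble Maurey approximations \cite{Pisier} at many amplitudes into one decomposition; see also \cite{BDJR}. Recently, Burstein, Iosevich and Krause \cite{BIK} saved a further logarithm for flat matrices, using an entropic descent and a ghost sample.

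Our uniform estimate is closest to \cite{HR,BDJR} and has the same logarithmic factors, so what we add is a shorter proof. As in the small-ball method \cite{LM}, we prove only a lower bound. We treat each amplitude separately, by averaging over a random Maurey approximation as in the margin bound of Schapire, Freund, Bartlett and Lee \cite{SFBL}. Approximations at different amplitudes then never have to be combined.

\begin{table}[t]\small\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{In \cite{MBJ} and the results it imports} & \textbf{This work}\\ \hline
Coherences & Recursions and block-by-block products & One identity, \eqref{eq:identity}\\ \hline
Dual certificate & Golfing with tested batches & One recursion, \eqref{eq:kaczmarz}\\ \hline
Injectivity on the support & Matrix concentration & The same recursion\\ \hline
Uniform estimate & Symmetrization, chaining, concentration & Union bound and integral\\ \hline
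Uniform error bound & Sharp RIP theorem \cite{CZ} & One line, \eqref{eq:oneline}\\ \hline
\end{tabular}
\caption{Ingredients of the original proof and of ours.}\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We give a self-contained proof of both halves of the main result of \cite{MBJ}, for all three Haar bases, complex compressible signals and noisy data. Table~\ref{tab} lists what is removed.
\item For MDS, the proof needs only $m_t\gtrsim k_t\log(N/\epsilon)$ samples in level $t$, in place of $k_t\log(K/\epsilon)\log N$. It also allows fully sampled levels.
\item For VDS, the factor $\log^3K$ of \cite{KW} becomes $\log^2(2K)$. This factor is absent from the quotation of \cite{KW} in \cite[Thm.~1]{MBJ}, and Remark~\ref{rem:eps} shows that it cannot simply be dropped.
\end{itemize}

\subsection{Paper Organization}
Sec.~\ref{sec:cs} describes the two sampling schemes and states two estimates for random rows. Sec.~\ref{sec:hh} defines the bases and states the main results. All proofs are in Sec.~\ref{sec:proofs}, and Sec.~\ref{sec:disc} discusses their scope.

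\subsection{Notations}
We write $\range n=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\bs e_j$ for the coordinate vectors. The matrix $\bs P_{\cl S}$ extracts the entries listed in $\cl S$, with repetitions if there are any. The vector $\bs h_{\cl S}$ equals $\bs h$ on $\cl S$ and zero elsewhere. The largest modulus of an entry of $\bs V$ is $\mu(\bs V)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which are taken large enough when they occur in a sampling hypothesis.

\section{Compressed Sensing for Orthonormal Bases}\label{sec:cs}

Let $\bs\Phi,\bs\Psi\in\bb R^{n\times n}$ be orthogonal. Put $\bs U=\bs\Phi^\top\bs\Psi$ and $\bs\theta=\bs\Psi^\top\bs x$. We first record the conditions and error bounds of \cite{MBJ}, which are our targets.

\paragraph{VDS and uniform recovery:}
The local coherences are $\mu^{\rm loc}_l=\max_j|U_{l,j}|$. VDS draws the $M$ entries of $\Omega$ independently from the distribution $\eta(l)=(\mu_l^{\rm loc})^2/\|\bs\mu^{\rm loc}\|^2$. Let $\bs D$ be diagonal with entries $\eta(\Omega_i)^{-1/2}$. The noise satisfies $\|\bs D\bs\xi\|\le\varepsilon\sqrt M$, and $\hat{\bs x}$ is any solution of
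\begin{equation}\label{eq:bpv}
\min_{\bs x'}\|\bs\Psi^\top\bs x'\|_1\quad\text{s.t.}\quad\|\bs D(\bs y-\bs P_\Omega\bs\Phi^\top\bs x')\|\le\varepsilon\sqrt M .
\end{equation}
For an integer $K\gtrsim\log n$, $0<\delta<1/\sqrt2$ and $0<\epsilon\le1$, the sampling condition in \cite[Thm.~1]{MBJ} is
\begin{equation}\label{eq:condv}
M\gtrsim\delta^{-2}\|\bs\mu^{\rm loc}\|^2K\log(1/\epsilon).
\end{equation}
Let $\sigma_K$ be the $\ell_1$ distance from $\bs\theta$ to the $K$-sparse vectors. The target, for all $\bs x$ at once and with probability exceeding $1-\epsilon$, is
\begin{equation}\label{eq:targetv}
\|\bs x-\hat{\bs x}\|\le
2\,\frac{\delta+\sqrt{\delta(1/\sqrt2-\delta)}}{1-\sqrt2\delta}\,\frac{\sigma_K}{\sqrt K}
+\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\delta}\,\varepsilon .
\end{equation}

\paragraph{MDS and non-uniform recovery:}
Partition $\range n$ into levels $\cl T_t$, used for both sampling and sparsity. Fix integers $0\le k_t\le|\cl T_t|$ with sum $K\ge1$. Let $\Sigma_{\bs k}$ be the set of vectors with at most $k_t$ nonzero entries in each $\cl T_t$, and let $\sigma_{\bs k}$ be the $\ell_1$ distance from $\bs\theta$ to $\Sigma_{\bs k}$. MDS takes $\Omega=\bigcup_t\Omega_t$, where the $\Omega_t\subset\cl T_t$ are independent uniform subsets of sizes $m_t$. The noise satisfies $\|\bs\xi\|\le\varepsilon$, and $\hat{\bs x}$ is any solution of
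\begin{equation}\label{eq:bpm}
\min_{\bs x'}\|\bs\Psi^\top\bs x'\|_1\quad\text{s.t.}\quad\|\bs y-\bs P_\Omega\bs\Phi^\top\bs x'\|\le\varepsilon .
\end{equation}
The multilevel coherences and relative sparsities are
\[
\mu_{t,l}=\mu(\bs P_{\cl T_t}\bs U)\,\mu(\bs P_{\cl T_t}\bs U\bs P_{\cl T_l}^\top),\qquad
K_t=\max\{\|\bs P_{\cl T_t}\bs U\bs z\|^2:\bs z\in\Sigma_{\bs k},\ \|\bs z\|_\infty\le1\}.
\]
With $0<\epsilon\le1/e$ and $L=\log(K/\epsilon)\log n$, the conditions in \cite[Thm.~2]{MBJ} ask for numbers $\hat m_t$ such that, for all $t$ and $l$,
\begin{equation}\label{eq:condm}
m_t\gtrsim\hat m_tL,\qquad
m_t\gtrsim|\cl T_t|\Big(\sum_{l'}\mu_{t,l'}k_{l'}\Big)L,\qquad
\sum_{t'}\Big(\frac{|\cl T_{t'}|}{\hat m_{t'}}-1\Big)\mu_{t',l}K_{t'}\lesssim1 .
\end{equation}
Terms with $K_{t'}=0$ count as zero. The target, for a fixed $\bs x$ and with probability exceeding $1-\epsilon$, is
\begin{equation}\label{eq:targetm}
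\|\bs x-\hat{\bs x}\|\le22\,\sigma_{\bs k}+11(1+C\sqrt K)\sqrt q\,\varepsilon,\qquad
C=3\sqrt6+\frac{4\sqrt{6\log(6n/\epsilon)}}{\log n}.
\end{equation}
Here $q=\max_t|\cl T_t|/m_t$. We take this maximum only over levels with $k_t\ge1$, which can only strengthen the bound.

\paragraph{Two estimates for random rows:}
Call a random vector $\bs a\in\bb R^n$ \emph{$B$-bounded isotropic} if it takes at most $n$ values, $\bb E\,\bs a\bs a^\top=\bs I_n$, and $\|\bs a\|_\infty^2\le B$. In the next two statements, $\bs a_1,\dots,\bs a_m$ are independent copies of such a vector, and $\bs A$ has rows $\bs a_i^\top/\sqrt m$.

\begin{prop}[Fixed support]\label{prop:fixed}
Fix $\cl S\subset\range n$ of size $k\ge1$ and a unit vector $\bs u\in\bb C^n$ supported on $\cl S$. With probability at least $1-5n\exp(-m/(4096Bk))$,
\[
\sqrt k\,|\bs u^\top\bs h|\le\tfrac14\|\bs h_{\cl S}\|+\tfrac14\|\bs h_{\cl S^c}\|_1+4\sqrt k\,\|\bs A\bs h\|\qquad\text{for all }\bs h\in\bb C^n .
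\]
\end{prop}
\begin{proof}See Sec.~\ref{pf:fixed}.\end{proof}

\begin{prop}[All supports]\label{prop:all}
Let $0<\alpha\le1/2$, $0<\epsilon\le1$ and $m\gtrsim\alpha^{-2}\big(\log^2(1/\alpha)\log(2n)+\log(1/\epsilon)\big)$. With probability exceeding $1-\epsilon$,
\[
\|\bs h\|^2\le2\|\bs A\bs h\|^2+5\alpha^2B\|\bs h\|_1^2\qquad\text{for all }\bs h\in\bb C^n .
\]
\end{prop}
\begin{proof}See Sec.~\ref{pf:all}.\end{proof}

\section{The compressive sensing Hadamard-Haar problem}\label{sec:hh}

\subsection{Haar and Hadamard Bases}
Let $N=2^r$ with $r\ge1$. We have $n=N$ in 1-D and $n=N^2$ in 2-D, where the columns of a Kronecker product are indexed by pairs. The bases and levels below are those of \cite{MBJ}.

\paragraph{Hadamard basis:}
The Paley-ordered Hadamard matrices are given by $\bs H_0=[1]$ and
\begin{equation}\label{eq:had}
\bs H_{s+1}=\frac1{\sqrt2}\left[\bs H_s\otimes\begin{bmatrix}1\\1\end{bmatrix},\ \bs H_s\otimes\begin{bmatrix}1\\-1\end{bmatrix}\right].
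\end{equation}
The matrix $\bs H_s$ is orthogonal with entries $\pm2^{-s/2}$. We take $\bs\Phi=\bs H_r$ in 1-D and $\bs\Phi=\bs H_r\otimes\bs H_r$ in 2-D.

\paragraph{Haar bases:}
For $0\le s<r$ and $b\in\{0,1\}$, let $\bs\psi_s^b\in\bb R^{2^{r-s}}$ equal $2^{(s-r)/2}$ on its first half and $(-1)^b2^{(s-r)/2}$ on its second half. Put
\[
\bs W_s^b=\bs I_{2^s}\otimes\bs\psi_s^b,\qquad \cl I_s^b=b2^s+\range{2^s}.
\]
The columns of $\bs W^b_s$ are the Haar wavelets ($b=1$) or the windows ($b=0$) at scale $s$. Each orthonormal Haar basis $\bs\Psi$ is described by a partition of its column indices into $J$ \emph{bands}. A band $\cl I_s^b$ holds the columns $\bs W_s^b$, and a band $\cl I_s^b\times\cl I_{s'}^{b'}$ holds $\bs W_s^b\otimes\bs W_{s'}^{b'}$.
\begin{itemize}
\item[(i)] \emph{1-D:} the bands are $\cl I_0^0,\cl I_0^1,\cl I_1^1,\dots,\cl I_{r-1}^1$, so $J=r+1$.
\item[(ii)] \emph{2-D isotropic:} the bands are $\cl I_0^0\times\cl I_0^0$ and all $\cl I_s^b\times\cl I_s^{b'}$ with $(b,b')\ne(0,0)$, so $J=3r+1$.
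\item[(iii)] \emph{2-D anisotropic:} the bands are all products of two 1-D bands, so $J=(r+1)^2$.
\end{itemize}
The levels $\cl T_t$ are the bands, except that in (ii) the three bands with $(b,b')\neq(0,0)$ at a given scale form one level. Thus every level consists of at most three bands of equal size.

\subsection{Main Results}
Both theorems use only the following known property of these bases.

\begin{prop}[Flat blocks]\label{prop:blocks}
In cases (i)--(iii), $\bs U$ is block diagonal with respect to the bands. Its block on a band $\cl B$ is orthogonal with entries $\pm|\cl B|^{-1/2}$.
\end{prop}
\begin{proof}See Sec.~\ref{pf:blocks}.\end{proof}

In each theorem below, part (a) is the statement of \cite[Thm.~3 or~4]{MBJ}. Part (b) is the recovery guarantee for which \cite{MBJ} appeals to the general theory. Put $\beta(1)=1$ and $\beta(l)=2^{\lfloor\log_2(l-1)\rfloor}$ for $l\ge2$.

\begin{thm}[Uniform guarantee]\label{thm:u}
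(a) We have $\|\bs\mu^{\rm loc}\|^2=J$, and the VDS distribution $\eta$ in cases (i), (ii) and (iii) is, respectively,
\[
\frac1{(r+1)\beta(l)},\qquad\frac1{(3r+1)\beta(\max(l_1,l_2))^2},\qquad\frac1{(r+1)^2\beta(l_1)\beta(l_2)} .
\]
Hence \eqref{eq:condv} holds if $M\gtrsim\delta^{-2}K\log(N)\log(1/\epsilon)$ in cases (i) and (ii), and if $M\gtrsim\delta^{-2}K\log^2(N)\log(1/\epsilon)$ in case (iii).

(b) Let $K\gtrsim\log N$ and
\begin{equation}\label{eq:ourv}
M\gtrsim\delta^{-2}JK\big(\log^2(2K)\log N+\log(1/\epsilon)\big).
\end{equation}
With probability exceeding $1-\epsilon$, for all $\bs x$ and all admissible noise, every solution of \eqref{eq:bpv} satisfies
\[
\|\bs x-\hat{\bs x}\|\le\frac1{\sqrt{1-\delta}}\Big(\sqrt\delta\,\frac{\sigma_K}{\sqrt K}+2\sqrt2\,\varepsilon\Big).
\]
\end{thm}
\begin{proof}See Sec.~\ref{pf:u}.\end{proof}

This bound implies \eqref{eq:targetv}, because $\sqrt{1-\delta}\ge1-\sqrt2\delta$ and $\sqrt\delta+(1/\sqrt2-\delta)^{1/2}\ge2^{-1/4}>1/2$.

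\begin{remark}[The range of $\epsilon$]\label{rem:eps}\normalfont
The theorem of Krahmer and Ward \cite[Thm.~5.2]{KW} corresponds to \eqref{eq:condv} with $\epsilon=n^{-c\log^3K}$. Conditions \eqref{eq:condv} and \eqref{eq:ourv} agree up to constants whenever $\log(1/\epsilon)\ge c'\log^2(2K)\log N$, with $c'>0$ fixed. So Thm.~\ref{thm:u}(b) covers that value of $\epsilon$, all smaller ones, and some larger ones.

In \cite[Thm.~1]{MBJ}, $\epsilon$ is left unrestricted, and in that form the recovery claim is false. Take case (i) with $K=N/2$, and fix $\delta$ and $\epsilon<1$. Then \eqref{eq:condv} allows $M=\lceil C_0JK\rceil$ for a constant $C_0$. By Prop.~\ref{prop:blocks}, each of the $K$ Hadamard vectors in the last band is $K$-sparse in $\bs\Psi$. If its index is not drawn, its noiseless data vanish and it is not recovered. Each of these indices has probability $p=1/(JK)$, so the number $Z$ of missed ones has mean $K(1-p)^M\to\infty$ as $N\to\infty$. Since $(1-2p)^M\le(1-p)^{2M}$, we have $\operatorname{Var}Z\le\bb EZ$. Hence $\bb P(Z=0)\le1/\bb EZ\to0$.
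\end{remark}

\begin{thm}[Non-uniform guarantee]\label{thm:nu}
Consider any of the cases (i)--(iii).

(a) If $m_t\gtrsim k_t\log(K/\epsilon)\log N$ for all $t$, then \eqref{eq:condm} holds.

(b) Suppose that each level satisfies
\begin{equation}\label{eq:ourm}
m_t\gtrsim k_t\log(N/\epsilon)\qquad\text{or}\qquad m_t=|\cl T_t| .
\end{equation}
Fix $\bs x$. With probability exceeding $1-\epsilon$, for all admissible noise, every solution of \eqref{eq:bpm} satisfies
\[
\|\bs x-\hat{\bs x}\|\le4\,\sigma_{\bs k}+46\sqrt{Kq}\,\varepsilon .
\]
\end{thm}
\begin{proof}See Sec.~\ref{pf:nu}.\end{proof}

The hypothesis of (a) implies \eqref{eq:ourm}, since $\log(N/\epsilon)\le3\log(K/\epsilon)\log N$ for $\epsilon\le1/e$. The conclusion of (b) implies \eqref{eq:targetm}, since $46<33\sqrt6$.

\section{Proofs}\label{sec:proofs}

We begin with two standard lemmas.

\begin{lem}\label{lem:tail}
Let $Y_1,\dots,Y_m$ be real random variables adapted to a filtration, and let $\lambda>0$.
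\begin{itemize}
\item[(i)] If each $Y_i$ lies in $[0,1]$ and has conditional mean $p$ given the past, for a constant $p$, then $\bb P(\sum_iY_i\le\frac58mp-\lambda)\le e^{-\lambda}$.
\item[(ii)] If each $Y_i$ lies in $[-\frac12,\frac12]$ and has conditional mean zero, then $\bb P(\sum_iY_i\ge\sum_iY_i^2+\lambda)\le e^{-\lambda}$.
\end{itemize}
\end{lem}
\begin{proof}
On the respective intervals, $e^{-y}\le1-\frac58y$ and $e^{y-y^2}\le1+y$. Successive conditioning gives $\bb E\exp(-\sum_iY_i)\le e^{-5mp/8}$ in (i) and $\bb E\exp(\sum_i(Y_i-Y_i^2))\le1$ in (ii). Apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:cone}
Let $\bs\zeta$ be supported on $\cl S$, with $|\zeta_j|=1$ and $\zeta_j\theta_j=|\theta_j|$ for $j\in\cl S$. If $\|\bs\theta+\bs h\|_1\le\|\bs\theta\|_1$, then $\|\bs h_{\cl S^c}\|_1\le|\bs\zeta^\top\bs h|+2\|\bs\theta_{\cl S^c}\|_1$.
\end{lem}
\begin{proof}
We have $\|\bs\theta+\bs h\|_1\ge\re\bs\zeta^\top(\bs\theta+\bs h)+\|\bs h_{\cl S^c}\|_1-\|\bs\theta_{\cl S^c}\|_1$ and $\bs\zeta^\top\bs\theta=\|\bs\theta_{\cl S}\|_1$.
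\end{proof}

\subsection{Proof of Prop.~\ref{prop:fixed}}\label{pf:fixed}
We build a combination $\bs v=\sum_iz_i\bs a_i$ with small coefficients that is close to $\bs u$ on $\cl S$ and small off $\cl S$. Put $R=Bk$ and $\lambda=m/(4096R)$. We may assume $e^{-\lambda}<1/(5n)$, since otherwise there is nothing to prove.

Starting from $\bs w_0=\bs u$, and writing $\rho_i=\|\bs w_i\|$, define for $i\in\range m$
\begin{equation}\label{eq:kaczmarz}
\gamma_i=\frac1{R+m\rho_{i-1}/8},\qquad z_i=\gamma_i\,\bs a_i^\top\bs w_{i-1},\qquad\bs w_i=\bs w_{i-1}-z_i(\bs a_i)_{\cl S}.
\end{equation}
Each $\bs w_i$ is supported on $\cl S$, and $\bs w_m=\bs u-\bs v_{\cl S}$. As $\|(\bs a_i)_{\cl S}\|^2\le R$, step $i$ has length at most $\gamma_iR\rho_{i-1}<\rho_{i-1}$, so no $\bs w_i$ vanishes. The ratio
\[
X_i=|\bs a_i^\top\bs w_{i-1}|^2/\rho_{i-1}^2
\]
lies in $[0,R]$ and has conditional mean $1$ by isotropy. Expanding the square and using $\gamma_iR\le1$ gives $\rho_i^2\le\rho_{i-1}^2(1-\gamma_iX_i)$. Since $\sqrt{1-y}\le1-y/2$,
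\begin{equation}\label{eq:descent}
\gamma_i\rho_{i-1}X_i\le2(\rho_{i-1}-\rho_i).
\end{equation}
All three properties of $\bs v$ follow from this inequality.

\paragraph{The coefficients are small.}
We have $|z_i|^2=(\gamma_i\rho_{i-1})^2X_i$ and $\gamma_i\rho_{i-1}\le8/m$. The right side of \eqref{eq:descent} telescopes, so for every outcome
\begin{equation}\label{eq:energy}
|z_i|\le8\sqrt R/m,\qquad\sum_i|z_i|^2\le16/m .
\end{equation}

\paragraph{The residual is small.}
Divide \eqref{eq:descent} by $\gamma_i\rho_{i-1}$, sum, and use $1-y\le\log(1/y)$:
\[
\sum_iX_i\le\sum_i\Big(2R\Big(1-\frac{\rho_i}{\rho_{i-1}}\Big)+\frac m4(\rho_{i-1}-\rho_i)\Big)\le2R\log\frac1{\rho_m}+\frac m4 .
\]
By Lemma~\ref{lem:tail}(i) with $Y_i=X_i/R$, the left side exceeds $5m/8-R\lambda\ge m/2$, except with probability $e^{-\lambda}$. In that case $\rho_m\le e^{-m/(8R)}\le e^{-\lambda}\le1/(4\sqrt k)$.

\paragraph{The entries off $\cl S$ are small.}
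Fix $j\notin\cl S$ and $\omega\in\{\pm1,\pm\mathrm i\}$, and put $Y_i=16\lambda\sqrt k\,\re(\omega z_ia_{i,j})$. By isotropy, $z_ia_{i,j}$ has conditional mean $\gamma_i(\bs w_{i-1})_j=0$. Also $|Y_i|\le16\lambda\sqrt R\,|z_i|$, so \eqref{eq:energy} gives $|Y_i|\le1/32$ and $\sum_iY_i^2\le\lambda$. By Lemma~\ref{lem:tail}(ii), except with probability $e^{-\lambda}$, we have $\sum_iY_i<2\lambda$, that is, $\re(\omega v_j)<1/(8\sqrt k)$. If this holds for all $j$ and $\omega$, then $\|\bs v_{\cl S^c}\|_\infty\le1/(4\sqrt k)$.

\medskip
We have excluded at most $5n$ events, each of probability at most $e^{-\lambda}$. To finish, pair the identity $\bs u=\bs w_m-\bs v_{\cl S^c}+\bs v$ with $\bs h$:
\[
|\bs u^\top\bs h|\le\rho_m\|\bs h_{\cl S}\|+\|\bs v_{\cl S^c}\|_\infty\|\bs h_{\cl S^c}\|_1+\Big(m\sum_i|z_i|^2\Big)^{1/2}\|\bs A\bs h\| .
\]
Inserting the three bounds proves the claim.\qed

\subsection{Proof of Prop.~\ref{prop:all}}\label{pf:all}
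Let $\nu$ be the law of $\bs a$, and let $\nu_m$ be the empirical law of $\bs a_1,\dots,\bs a_m$. All functions below are defined on the support of $\nu$, which has at most $n$ points. Call the $2n$ functions $\bs a\mapsto\pm\bs a^\top\bs e_j/\sqrt B$ \emph{atoms}. They take values in $[-1,1]$.

\paragraph{The union bound.}
There are at most $(2n)^d$ averages $g$ of $d$ atoms, and each has at most $n$ nonempty sets of the form $\{|g|>\tau\}$. Apply Lemma~\ref{lem:tail}(i) to the indicator of each such set, with $\lambda_d=3d\log(2n)+\log(1/\epsilon)$. Since $\sum_{d\ge1}n(2n)^de^{-\lambda_d}<\epsilon$, with probability exceeding $1-\epsilon$ we have
\begin{equation}\label{eq:union}
\nu(|g|>\tau)\le\tfrac85\big(\nu_m(|g|>\tau)+\lambda_d/m\big)\qquad\text{for all }d,\ g\text{ and }\tau .
\end{equation}
Fix a sample for which this holds.

\paragraph{One amplitude.}
Let $\bs h$ be real with $\|\bs h\|_1=1$. Then $f(\bs a)=\bs a^\top\bs h/\sqrt B$ is a convex combination of atoms, with weights $|h_j|$. Given $\tau\in[\alpha,1]$, draw
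\[
d=d(\tau)=\lceil6400\,\tau^{-2}\log(2/\alpha^2)\rceil
\]
atoms $g_1,\dots,g_d$ independently with these weights, and let $g$ be their average. At any fixed point, $|g-f|>\tau/20$ has probability at most $\alpha^2$. This follows from Lemma~\ref{lem:tail}(ii) with $Y_i=\pm\tau(g_i-f)/160$ and $\lambda=d\tau^2/6400\ge\sum_iY_i^2$. Averaging over $g$, we get
\[
\nu(|f|>1.1\tau)\le\bb E_g\,\nu(|g|>1.05\tau)+\alpha^2,\qquad
\bb E_g\,\nu_m(|g|>1.05\tau)\le\nu_m(|f|>\tau)+\alpha^2 .
\]
Linking these by \eqref{eq:union} gives
\[
\nu(|f|>1.1\tau)\le\tfrac85\nu_m(|f|>\tau)+\tfrac{13}5\alpha^2+\tfrac85\lambda_{d(\tau)}/m .
\]

\paragraph{The integral.}
Integrate against $2\tau\,\mathrm d\tau$ over $[0,1]$, bounding the left side by $1$ when $\tau<\alpha$. Since $|f|\le1$, $\int f^2\mathrm d\nu=\|\bs h\|^2/B$ and $\int f^2\mathrm d\nu_m=\|\bs A\bs h\|^2/B$, we obtain
\[
\frac{\|\bs h\|^2}{1.21B}\le\frac{8\|\bs A\bs h\|^2}{5B}+\frac{18}5\alpha^2+\frac8{5m}\int_\alpha^12\tau\lambda_{d(\tau)}\,\mathrm d\tau .
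\]
As $d(\tau)\lesssim\tau^{-2}\log(1/\alpha)$, the integral is $\lesssim\log^2(1/\alpha)\log(2n)+\log(1/\epsilon)$. By the hypothesis on $m$, the last term is therefore at most $\frac25\alpha^2$. Multiplying by $1.21B$ and using homogeneity proves the claim for real $\bs h$. For complex $\bs h$, add the bounds for its real and imaginary parts. The triangle inequality in $\bb R^2$ gives $\|\re\bs h\|_1^2+\|\im\bs h\|_1^2\le\|\bs h\|_1^2$, which completes the proof.\qed

\subsection{Proof of Prop.~\ref{prop:blocks}}\label{pf:blocks}
By \eqref{eq:had}, the columns of $\bs H_{s+1}$ indexed by $\cl I_s^b$ form $\bs H_s\otimes2^{-1/2}[1,(-1)^b]^\top$. Each later step of \eqref{eq:had} keeps them in place and tensors them with $2^{-1/2}[1,1]^\top$. Hence
\begin{equation}\label{eq:identity}
\bs H_r\bs P_{\cl I_s^b}^\top=\bs H_s\otimes\bs\psi_s^b=\bs W_s^b\bs H_s .
\end{equation}
This identity, or the Kronecker product of two of them, says that $\bs\Phi\bs P_{\cl B}^\top=\bs\Psi\bs P_{\cl B}^\top\bs G$ on every band $\cl B$, with $\bs G=\bs H_s$ or $\bs G=\bs H_s\otimes\bs H_{s'}$. Thus $\bs P_{\cl B}\bs U=\bs G^\top\bs P_{\cl B}$, as claimed.\qed

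\subsection{Proof of Thm.~\ref{thm:u}}\label{pf:u}
(a) By Prop.~\ref{prop:blocks}, $(\mu_l^{\rm loc})^2=1/|\cl B|$ for $l\in\cl B$. Each band thus contributes $1$ to $\|\bs\mu^{\rm loc}\|^2$, and $\eta(l)=1/(J|\cl B|)$. In the three cases, the band containing a given index has size $\beta(l)$, $\beta(\max(l_1,l_2))^2$ and $\beta(l_1)\beta(l_2)$.

(b) For $l$ drawn from $\eta$, the vector $\bs a=\eta(l)^{-1/2}\bs U^\top\bs e_l$ is $J$-bounded isotropic, and $\bs A=M^{-1/2}\bs D\bs P_\Omega\bs U$. Take $\alpha^2=\delta/(40JK)$. Since $J\lesssim\log^2N\lesssim K^2$, we have $\log^2(1/\alpha)\lesssim\delta^{-1}\log^2(2K)$. So \eqref{eq:ourv} allows us to apply Prop.~\ref{prop:all}.

Let $\bs h=\bs\Psi^\top(\hat{\bs x}-\bs x)$. Both $\bs x$ and $\hat{\bs x}$ are feasible, so $\|\bs A\bs h\|\le2\varepsilon$. Lemma~\ref{lem:cone}, with $\cl S$ indexing the $K$ largest entries of $\bs\theta$ in modulus, gives $\|\bs h\|_1\le2\sqrt K\|\bs h\|+2\sigma_K$. Therefore
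\begin{equation}\label{eq:oneline}
\|\bs h\|^2\le8\varepsilon^2+\frac\delta{8K}\|\bs h\|_1^2\le8\varepsilon^2+\delta\|\bs h\|^2+\delta\sigma_K^2/K .
\end{equation}
Rearrange and take square roots.\qed

\subsection{Proof of Thm.~\ref{thm:nu}}\label{pf:nu}
(a) By Prop.~\ref{prop:blocks}, $\mu_{t,l}=0$ for $t\ne l$, and $|\cl T_t|\mu_{t,t}\le3$. Also $\|\bs P_{\cl T_t}\bs U\bs z\|=\|\bs P_{\cl T_t}\bs z\|$, so $K_t\le k_t$. Hence \eqref{eq:condm} holds with $\hat m_t=k_t$.

(b) Let $\cl S_t$ index the $k_t$ largest entries of $\bs\theta$ in modulus within $\cl T_t$. Put $\cl S=\bigcup_t\cl S_t$, so that $\sigma_{\bs k}=\|\bs\theta_{\cl S^c}\|_1$, and take $\bs\zeta$ as in Lemma~\ref{lem:cone}. From now on, $t$ runs over the levels with $k_t\ge1$. For $\bs h\in\bb C^n$, put
\[
\Delta_t=\max\big(|\bs\zeta_{\cl S_t}^\top\bs h|,\ \sqrt{k_t}\,\|\bs h_{\cl S_t}\|_\infty\big),\qquad\Delta=\sum_t\Delta_t .
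\]
Then $\|\bs h_{\cl S_t}\|\le\Delta_t$, and $\Delta$ bounds both $\|\bs h_{\cl S}\|$ and $|\bs\zeta^\top\bs h|$.

\paragraph{Independent rows.}
Draw $m_t'$ independent uniform indices from each $\cl T_t$. Here $m_t'=m_t$, except that in a fully sampled level we take $m_t'$ large enough to meet the first condition in \eqref{eq:ourm}. For uniform $l\in\cl T_t$, the vector $|\cl T_t|^{1/2}\bs P_{\cl T_t}\bs U^\top\bs e_l$ is $3$-bounded isotropic by Prop.~\ref{prop:blocks}. Let $\bs A_t$ be the corresponding matrix, and put $Q(\bs h)=\sum_t\|\bs A_t\bs P_{\cl T_t}\bs h\|^2$.

In level $t$, apply Prop.~\ref{prop:fixed} with support $\cl S_t$ to the unit vectors $\bs\zeta_{\cl S_t}/\sqrt{k_t}$ and $\bs e_j$, $j\in\cl S_t$. There are at most $2n$ applications in total, and $n\le N^2$. So if the constant in \eqref{eq:ourm} is large enough, the event $\cl E$ that all of them succeed has $\bb P(\cl E^c)<\epsilon/2$. On $\cl E$, for all $\bs h$,
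\[
\Delta_t\le\tfrac14\Delta_t+\tfrac14\|\bs h_{\cl T_t\setminus\cl S_t}\|_1+4\sqrt{k_t}\,\|\bs A_t\bs P_{\cl T_t}\bs h\| .
\]
Summing over $t$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:iid}
3\Delta\le\|\bs h_{\cl S^c}\|_1+16\sqrt{KQ(\bs h)} .
\end{equation}

\paragraph{Rows without replacement.}
We use a coupling in the spirit of Hoeffding \cite{Hoeffding}. The draws in level $t$ take at most $m_t$ distinct values. Complete these values, uniformly at random, to a set $\Omega_t\subset\cl T_t$ of size $m_t$. The joint law is invariant under permutations of each level. Hence $\Omega$ has the MDS law and, given $\Omega$, each draw in level $t$ is uniform on $\Omega_t$. It follows that
\[
\bb E\,[Q(\bs h)\mid\Omega]=\sum_t\frac{|\cl T_t|}{m_t}\|\bs P_{\Omega_t}\bs U\bs h\|^2\le q\,\|\bs P_\Omega\bs U\bs h\|^2 .
\]
By Markov's inequality, with probability exceeding $1-\epsilon$ the set $\Omega$ satisfies $\bb P(\cl E\mid\Omega)>1/2$. Fix such an $\Omega$, and then any $\bs h$. By Markov's inequality again, $Q(\bs h)\le2q\|\bs P_\Omega\bs U\bs h\|^2$ with conditional probability at least $1/2$. Some outcome in $\cl E$ therefore has this property, and \eqref{eq:iid} yields
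\begin{equation}\label{eq:final}
3\Delta\le\|\bs h_{\cl S^c}\|_1+16\sqrt{2Kq}\,\|\bs P_\Omega\bs U\bs h\| .
\end{equation}
This inequality no longer involves the auxiliary draws, so it holds for our $\Omega$ and every $\bs h$.

\paragraph{Recovery.}
Take $\bs h=\bs\Psi^\top(\hat{\bs x}-\bs x)$. Feasibility gives $\|\bs P_\Omega\bs U\bs h\|\le2\varepsilon$, and Lemma~\ref{lem:cone} gives $\|\bs h_{\cl S^c}\|_1\le\Delta+2\sigma_{\bs k}$. So \eqref{eq:final} implies $2\Delta\le2\sigma_{\bs k}+32\sqrt{2Kq}\,\varepsilon$, and
\[
\|\bs h\|\le\Delta+\|\bs h_{\cl S^c}\|_1\le2\Delta+2\sigma_{\bs k}\le4\sigma_{\bs k}+32\sqrt{2Kq}\,\varepsilon .
\]
Since $32\sqrt2<46$, the proof is complete.\qed

\section{Discussion}\label{sec:disc}
The step length in \eqref{eq:kaczmarz} does the work of the batch schedule in the golfing scheme. While the residual is large, the term $m\rho_{i-1}/8$ keeps the corrections small, which controls both the noise and the entries off the support. Once the residual is small, the term $R$ dominates and the decay becomes geometric. Starting the same recursion from the coordinate vectors gives injectivity on the support, so no matrix inequality is needed.

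The bases enter only through Prop.~\ref{prop:blocks}. The same proofs therefore apply to any real orthogonal matrix with flat diagonal blocks, with bounds that depend on the number of blocks.

We have not reproved the general theorems that \cite{MBJ} imports. Our proof of Thm.~\ref{thm:nu} uses exact block diagonality, so smoother wavelets still call for the theory of \cite{AHPR}. Prop.~\ref{prop:all} is one-sided. It suffices for $\ell_1$ minimization but does not give the RIP, and for flat matrices its sample count is one logarithm above that of \cite{BIK}.

\end{document}
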